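# ORDER-OPTIMAL CONSISTENCY-ROBUSTNESS TRADE-OFFS FOR RANDOMIZED TWO-FACILITY LOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider randomized strategyproof mechanisms that place two facilities on the line, given a prediction of every agent's location, under the utilitarian social cost. The best robustness compatible with consistency $1+\varepsilon$ was known to lie between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$. We show that it is $\Theta(1/\varepsilon)$: for every $0<\varepsilon\le 1/6$ and any number of agents, we give a mechanism with consistency $1+\varepsilon$ and robustness $20/\varepsilon+136$. The same construction attains perfect consistency with robustness $O(n\log n)$ for $n$ agents, within a logarithmic factor of optimal. Our mechanisms sometimes open a facility at a point that nobody reported. We prove that anchor-based mechanisms confined to the reports, including those behind the previous bound, must have robustness $\Omega(1/\varepsilon^2)$.

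## 1 INTRODUCTION

Facility location is a basic model of mechanism design without money (Moulin, 1980; Procaccia & Tennenholtz, 2013). Agents report their locations, a planner opens facilities, and each agent travels to the closest one. The planner wants a small total travel distance, called the utilitarian social cost, and must ensure that no agent profits from a false report.

**Mechanism Design for Two-Facility Location.** With two facilities on the line and $n\ge5$ agents, the best deterministic approximation ratio is $n-2$ (Procaccia & Tennenholtz, 2013; Fotakis & Tzamos, 2014). Randomization removes the dependence on $n$. The Proportional mechanism of Lu et al. (2010) serves a uniformly random agent, the *anchor*, and a second agent drawn in proportion to her distance from the anchor. It is strategyproof and 4-approximate. Ma & Peng (2026) lowered the ratio to $11/3$ and proved a lower bound of $(1+\sqrt2)/2$. Jia (2026) and Chan et al. (2026) reached about $3.519$.

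**Learning-Augmented Mechanism Design.** Agrawal et al. (2022) and Xu & Lu (2022) proposed giving the mechanism an untrusted prediction. Its approximation ratio under a correct prediction is its *consistency*, and its ratio under an arbitrary prediction is its *robustness*. For two facilities and predicted agent locations, deterministic mechanisms with finite robustness have consistency $\Omega(n)$ (Lu et al., 2024).

The work closest to ours is Anonymous (2026). That paper determines the deterministic trade-off for $n\ge5$ and shows that randomized mechanisms can have consistency $1+\varepsilon$ for all $n$. Its robustness bounds are
$$\frac1{\varepsilon^2}+\frac7{2\varepsilon}+1\quad\Big(\varepsilon\le\frac23\Big),\qquad\qquad \frac{2}{3\varepsilon^2}+\frac{18}{5\varepsilon}+3\quad\Big(\varepsilon\le\frac1{100}\Big).$$
It also proves a lower bound of $(1+2\varepsilon)^2/(8\varepsilon)$ for $\varepsilon\le1/2$, and leaves open whether the true growth in $1/\varepsilon$ is linear, quadratic, or in between. We settle this question.

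### 1.1 OUR CONTRIBUTIONS

All results concern randomized mechanisms with a prediction of the full profile.

- **Near-perfect consistency.** Consistency $1+\varepsilon$ is attainable with robustness $20/\varepsilon+136$ (Theorem 1). This is optimal up to a constant factor for every $n\ge1/\varepsilon$ (Corollary 1), and it improves on the earlier bounds whenever $\varepsilon\le1/23$.
- **Perfect consistency.** Consistency exactly $1$ is attainable with robustness $O(n\log n)$ (Theorem 2), against a lower bound of $\Omega(n)$. Deterministic mechanisms cannot combine perfect consistency with finite robustness when $n\ge6$ (Anonymous, 2026).
- **A barrier for the earlier approach.** Anchor-based mechanisms that choose the second facility among the reports have robustness $\Omega(1/\varepsilon^2)$ (Theorem 3). No sharper analysis or tuning of the earlier mechanisms can therefore give Theorem 1.

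Following Anonymous (2026), we draw an anchor and a *nominee* near the medians of the two predicted clusters. Concentrating these draws costs one factor of $1/\varepsilon$. The earlier mechanism loses a second factor by inflating the nominee's sampling weight until all other agents together win with probability $O(\varepsilon)$.

We avoid the second loss by giving each other agent a reserve of weight that initially supports the nominee. She can redirect it only by reporting beyond her predicted distance from the anchor. The redirected weight then overshoots her report, by just enough that crossing this threshold dishonestly does not pay. The main difficulty is to activate the reserves while keeping the nominee truthful as well.

**Organization.** Section 2 fixes the model. Section 3 gives the mechanism and the trade-off. Section 4 proves the quadratic barrier, and Section 5 lists open problems. Appendix A contains the case analyses.

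### 1.2 ADDITIONAL RELATED WORK

Overshooting a report to deter exaggeration is a known device in deterministic mechanisms with a dictator (Lu et al., 2010; Fotakis & Tzamos, 2014; Xu & Lu, 2022; Anonymous, 2026). We apply it separately to each agent inside a proportional lottery. Barak et al. (2024) use proportional sampling around a fixed facility, under advice that is mostly approximately correct. Balkanski et al. (2024) study randomized single-facility mechanisms with predictions. Without predictions, Aziz et al. (2026) and Jia (2026) obtain constant ratios for three facilities. Chan et al. (2021) survey the area.

## 2 PRELIMINARIES

There are $n\ge3$ agents with location profile $x\in\mathbb R^n$. For a pair $Y$ of points, $d(z,Y)$ is the distance from $z$ to the closer one. Put $\mathrm{SC}(Y;x)=\sum_\ell d(x_\ell,Y)$ and $\mathrm{OPT}(x)=\min_Y\mathrm{SC}(Y;x)$. Facilities may be placed anywhere on the line. In a displayed profile, $a^k$ stands for $k$ agents at $a$. We write $z_+=\max\{z,0\}$, $\mathrm{med}$ for the median of three numbers, and $H_n=\sum_{r=1}^n1/r$.

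**Predictions and Strategyproofness.** A mechanism $M$ receives the reports and a labeled prediction $\hat x\in\mathbb R^n$, and returns a random pair. Agents cannot alter $\hat x$.

**Definition 1 (Strategyproofness).** $M$ is strategyproof if, for all $x,\hat x,\ell$ and $z\in\mathbb R$,
$$\mathbb E\,d(x_\ell,M(x;\hat x))\le\mathbb E\,d(x_\ell,M(z,x_{-\ell};\hat x)).$$

**Definition 2 (Consistency and Robustness).** $M$ has consistency $C$ if $\mathbb E\,\mathrm{SC}(M(x;x);x)\le C\cdot\mathrm{OPT}(x)$ for all $x$. It has robustness $R$ if $\mathbb E\,\mathrm{SC}(M(x;\hat x);x)\le R\cdot\mathrm{OPT}(x)$ for all $x,\hat x$.

Let $R_n^*(C)$ be the infimum robustness of randomized strategyproof $n$-agent mechanisms with consistency $C$.

**Comparing Lotteries.** Suppose the facilities are at $0$ and $p$. An agent at $s\ne0$ has cost $d_s(p)=\min\{|s|,|s-p|\}$ and *saving* $u_s(p)=|s|-d_s(p)$. The saving is $\min\{|p|,2|s|-|p|\}_+$ if $p$ and $s$ have the same sign, and zero otherwise. Hence, on either half-line:

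- **(U1)** $|p|u_s(p)$ is at most $s^2$, and is nonincreasing in $|p|$ for $|p|\ge|s|$.
- **(U2)** $u_s(p)/|p|$ is nonincreasing in $|p|$.

We describe lotteries by finitely supported nonnegative measures. Write $\delta_p$ for a unit mass at $p$, $\|\nu\|$ for total mass, $d_s(\nu)=\int d_s\,d\nu$, and $u_s(\nu)=\int u_s\,d\nu$. Define
$$\nu\succeq_s\nu'\quad\Longleftrightarrow\quad d_s(\nu)\le d_s(\nu')\ \text{ and }\ u_s(\nu)\ge u_s(\nu').$$
This relation is transitive and is preserved by nonnegative linear combinations. If $p$ is drawn from $\nu/\|\nu\|$, the expected cost is $|s|\,d_s(\nu)/(d_s(\nu)+u_s(\nu))$. For nonzero measures, $\nu\succeq_s\nu'$ therefore implies that the agent weakly prefers the lottery given by $\nu$.

Since $d_s(\nu)+u_s(\nu)=|s|\,\|\nu\|$, each of the following conditions implies $\nu\succeq_s\nu'$:

- **(D1)** $\|\nu\|\ge\|\nu'\|$ and $d_s(\nu)\le d_s(\nu')$.
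- **(D2)** $\|\nu\|\le\|\nu'\|$ and $u_s(\nu)\ge u_s(\nu')$.

## 3 ORDER-OPTIMAL RANDOMIZED CONSISTENCY-ROBUSTNESS TRADE-OFFS

**Theorem 1.** *For every $n\ge3$ and $0<\varepsilon\le1/6$, some randomized strategyproof mechanism has*
$$C\le1+\varepsilon,\qquad R\le\frac{20}{\varepsilon}+136.$$

**Theorem 2.** *For every $n\ge3$, some randomized strategyproof mechanism has $C=1$ and $R\le9+8nH_n$.*

**Corollary 1.** *For $n\ge3$ and $0\le\varepsilon\le1/6$, with $20/0=\infty$,*
$$\frac{n}{24+12\varepsilon n}\le R_n^*(1+\varepsilon)\le\min\Big\{\frac{20}\varepsilon+136,\ 9+8nH_n\Big\}.$$
*In particular, $R_n^*(1+\varepsilon)=\Theta(1/\varepsilon)$ uniformly over $n\ge1/\varepsilon$, and $\sup_nR_n^*(1+\varepsilon)=\Theta(1/\varepsilon)$.*

We first define a family of strategyproof rules and bound their cost on arbitrary profiles. We then use the prediction to draw one rule from the family.

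### 3.1 MECHANISM AND STRATEGYPROOFNESS

Measure positions from the anchor's report. Agents other than the anchor and the nominee are called *ordinary*. Consider an ordinary agent with threshold $\theta\ge0$ and report $v$, and let the nominee report $y$. The agent's *passive* measure is
$$P_\theta(v)=w_\theta(|v|)\,\delta_v,\qquad w_\theta(r)=\max\{r,\,4\min\{r,\theta\}\}.$$
For $y>0$, her *active* measure is $A_\theta(v,y)=E_\theta(v,y)+2\theta\,\delta_y$, where
$$E_\theta(v,y)=\begin{cases}
2\theta\,\delta_y, & |v|\le\theta\quad(\textit{quiet}),\\
2\theta\,\delta_{-2\theta}, & -2\theta<v<-\theta\quad(\textit{left}),\\
2\min\{y,\theta\}\,\delta_{\mathrm{med}(v,y,2\theta)}+2(\theta-y)_+\,\delta_{2\theta}, & \theta<v<2\theta\quad(\textit{right}),\\
|v|\,\delta_v, & |v|\ge2\theta\quad(\textit{far}).
\end{cases}$$
If $\theta=0$, both the passive and active measures equal $|v|\delta_v$. In all cases,
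$$\|A_\theta(v,y)\|=\max\{|v|,2\theta\}+2\theta\ \ge\ \|P_\theta(v)\|\ \ge\ |v|.\tag{1}$$
The nominee's report controls the mixture of the two measures. Given a scale $g>0$, set
$$\rho(y)=\min\{1,y_+/g\},\qquad W_\theta(v,y)=(1-\rho(y))P_\theta(v)+\rho(y)A_\theta(v,y),$$
where the last term is omitted if $y\le0$.

**Definition 3 (Reserve Sampling).** Fix an anchor $i$, a nominee $j\ne i$, a scale $g>0$, a coefficient $K\ge1$, and thresholds $\theta_\ell\ge0$ for $\ell\ne i,j$. Translate the reports so that $x_i=0$, and form
$$\nu=K|x_j|\,\delta_{x_j}+\sum_{\ell\ne i,j}W_{\theta_\ell}(x_\ell,x_j).$$
Open one facility at the anchor and draw the other from $\nu/\|\nu\|$. If $\nu=0$, open both at the anchor. The *load* of the rule is $L=K+\frac4g\sum_{\ell\ne i,j}\theta_\ell$.

If $x_j-x_i\ge g$ and every ordinary agent is quiet, the rule returns $\{x_i,x_j\}$ with probability one. Its incentives follow from two comparisons, proved in Appendix A.

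**Lemma 1 (Ordinary Agents).** *For $s\ne0$ and all $z,y$, we have $W_\theta(s,y)\succeq_sW_\theta(z,y)$.*

**Lemma 2 (The Nominee).** *For $s\ne0$ and all $z,v$, we have $W_\theta(v,s)\succeq_sW_\theta(v,z)$.*

**Proposition 1.** *Every Reserve Sampling rule is strategyproof.*

*Proof.* A truthful anchor has cost zero, as does any agent located at the anchor's report. Consider an agent at $s\ne0$ who reports $z$. If she is ordinary, only her own summand of $\nu$ changes, and Lemma 1 applies. If she is the nominee, Lemma 2 applies to each ordinary summand, and $K|s|\delta_s\succeq_sK|z|\delta_z$ by (U1).

Summing shows that the truthful measure dominates the deviating one. The former is nonzero by (1). If the latter is zero, the deviation yields the worst possible cost $|s|$. □

### 3.2 UPPER BOUND

The next lemma shows that the load multiplies the optimal costs of only two agents.

**Lemma 3 (Cost on Arbitrary Profiles).** *Fix an optimal pair for $x$, and let $c_\ell$ be agent $\ell$'s distance to it. A Reserve Sampling rule with load $L$ satisfies*
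$$\mathbb E\,\mathrm{SC}\le9\,\mathrm{OPT}(x)+(5n+L)c_i+2Lc_j.$$

*Proof.* Take $x_i=0$. If $\nu=0$, all agents are at the anchor, so assume $\nu\ne0$. Let $S$ be the optimal cluster containing $i$, and let $S'$ be the other cluster, with center $o$. Put
$$U=\sum_{\ell\in S}|x_\ell|,\qquad V=\sum_{\ell\in S'}|x_\ell|,\qquad Q=\sum_{\ell\in S'}c_\ell,\qquad \varphi(p)=\min\Big\{1,\frac{2|p-o|}{|p|}\Big\},$$
with $\varphi(0)=1$. We use the following form of Lemma 7 of Anonymous (2026):
$$\min\{|z|,|z-p|\}\le|z-o|+|z|\varphi(p).$$
It is clear if $\varphi(p)=1$. Otherwise $|p-o|=|p|\varphi(p)/2$. For $|z|\ge|p|/2$ it then follows from the triangle inequality through $o$. For $|z|<|p|/2$, we have $|z-o|\ge|p|-|z|-|p-o|\ge|z|(1-\varphi(p))$.

Consequently $\mathrm{SC}(\{0,p\};x)\le U+Q+V\varphi(p)$. By (1), $\|\nu\|\ge V$, so
$$\mathbb E\,\mathrm{SC}\le U+Q+\int\varphi\,d\nu.\tag{2}$$

We claim that, for $y>0$,
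$$\int\varphi\,dE_\theta(v,y)\le4|v|\varphi(v)+2\theta\varphi(y).\tag{3}$$
The quiet and far cases are immediate. For the others, note that either $\max\{\varphi(v),\varphi(y)\}=1$, or $|v-y|\le\frac12(|v|\varphi(v)+y\varphi(y))$.

- In the left case, $v<0<y$ forces the first alternative. The integral is thus at most $2\theta\le2\theta(\varphi(v)+\varphi(y))$.
- In the right case with $y\ge\theta$, the atom lies between $v$ and $y$. Since $|1-o/p|$ is convex in $1/p$, the integral is at most $2\theta\max\{\varphi(v),\varphi(y)\}$.
- In the right case with $y<\theta$, either alternative gives $\varphi(v)+\varphi(y)\ge1-y/v\ge1-y/\theta$. The integral is at most $2y\varphi(v)+2(\theta-y)\le4\theta\varphi(v)+2\theta\varphi(y)$.

As $\theta<|v|$ in these cases, (3) follows.

Let $r_\ell=|x_\ell|\varphi(x_\ell)$. From (3), $w_\theta(r)\le4r$, and $\rho(y)\le|y|/g$, we get
$$\int\varphi\,dW_{\theta_\ell}(x_\ell,x_j)\le4r_\ell+\frac{4\theta_\ell}{g}r_j.$$
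Now $r_\ell\le|x_\ell|\le c_i+c_\ell$ on $S$, and $r_\ell\le2c_\ell$ on $S'$. Hence $\int\varphi\,d\nu\le4U+8Q+L(c_i+2c_j)$. Substitute this in (2) and use $U\le nc_i+\sum_{\ell\in S}c_\ell$. □

**Selection from the Prediction.** Let $T=\mathrm{OPT}(\hat x)$. If $T=0$, run the Proportional mechanism. It is strategyproof and 4-approximate, and hence has cost zero when this prediction is correct. Assume from now on that $T>0$.

Partition the agents into optimal clusters $G_0,G_1$ for $\hat x$, of sizes $m\ge k\ge1$. Sort each cluster by predicted location, breaking ties by identity. Its *$t$-quantile agent* is the one of rank $\lceil tm\rceil$ or $\lceil tk\rceil$, respectively. Let $a,b$ be the predicted locations of the two $\frac12$-quantile agents.

These are medians, so $\{a,b\}$ is optimal and each agent belongs to the cluster of a nearest center. Also $a\ne b$, because $T>0$. We orient the line so that $G_0$ is the left cluster, and put $D=b-a>0$. Then $G_0$ lies weakly to the left of $(a+b)/2$, and $G_1$ weakly to its right.

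For $p\ne a$, let $N(p)$ count the predicted locations at or beyond $p$, as seen from $a$. Serving everyone from $a$ costs at most $T+kD$. Adding a facility at $p$ saves at least $N(p)|p-a|$, and the resulting cost is at least $T$. Therefore
$$N(p)\,|p-a|\le kD.\tag{4}$$

Given a width $\gamma\in(0,1)$, draw $t$ uniformly from $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. Let the anchor $i$ and the nominee $j$ be the $t$-quantile agents of $G_0$ and $G_1$. Using the same $t$ for both keeps them apart. Set
$$g=\hat x_j-\hat x_i,\qquad F=\sum_{\ell\in G_0}|\hat x_\ell-\hat x_i|+\sum_{\ell\in G_1}|\hat x_\ell-\hat x_j|,\qquad Z=\sum_\ell|\hat x_\ell-\hat x_i|.$$
Then $\mathrm{SC}(\{\hat x_i,\hat x_j\};\hat x)\le F$ and $Z\le F+kg$. The following estimates are proved in Appendix A.3.

**Lemma 4 (Central Windows).** *Put $\beta=\gamma/(1-\gamma)$. Then*
$$\mathbb EF\le T+\frac\beta4\min\{T,3kD\},$$
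*and every draw satisfies $F\le T+4\beta kD$ and $\frac D2\le g\le D+\frac{2D}{1-\gamma}$.*

An agent of $G_0$ is the anchor with probability at most $1/(\gamma m)$. An agent of $G_1$ is the nominee with probability at most $1/(\gamma k)$. Suppose the load never exceeds a number $\bar L\ge10k$. Averaging Lemma 3 and using $n\le2m$ gives
$$R\le9+\max\Big\{\frac{5n+\bar L}{\gamma m},\frac{2\bar L}{\gamma k}\Big\}=9+\frac{2\bar L}{\gamma k}.\tag{5}$$

*Proof of Theorem 1.* Let $\lambda=T/(kD)$. We draw $i,j,g$ as above and run Reserve Sampling with the parameters below. None of these choices depends on the reports, so Proposition 1 gives strategyproofness.

**Case 1: $\lambda\le1/(2\varepsilon)$.** Choose
$$\beta=4\varepsilon\max\{1,\lambda/3\}\in[4\varepsilon,2/3],\qquad\gamma=\frac\beta{1+\beta},\qquad K=1,\qquad\theta_\ell=|\hat x_\ell-\hat x_i|.$$
If the prediction is correct, all ordinary agents are quiet and the output is $\{\hat x_i,\hat x_j\}$. By Lemma 4, its expected cost is at most $T+\frac\beta4T\min\{1,3/\lambda\}=(1+\varepsilon)T$.

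The same lemma bounds the load:
$$L\le\frac{4Z}g\le4k+\frac{8F}D\le4k(1+2\lambda+8\beta)\le4k\Big(1+\frac{3\beta}{2\varepsilon}+8\beta\Big)=:\bar L.$$
Here $\bar L\ge28k$ and $1/\gamma=1+1/\beta$, so (5) yields
$$R\le81+\frac{12}\varepsilon+\frac{12\beta}\varepsilon+64\beta+\frac8\beta.$$
The right side is convex in $\beta$. Its values at $4\varepsilon$ and $2/3$ are $129+14/\varepsilon+256\varepsilon$ and $407/3+20/\varepsilon$. Both are at most $136+20/\varepsilon$ when $\varepsilon\le1/6$.

**Case 2: $\lambda>1/(2\varepsilon)$.** Now $kD<2\varepsilon T$, so the second facility matters little on the predicted profile and a constant width suffices. Choose
$$\gamma=\tfrac14,\qquad K=k(2/\varepsilon+16),\qquad\theta_\ell=0.$$
This is weighted proportional sampling, as in Anonymous (2026). Lemma 4 gives $\mathbb EF\le T+kD/4\le(1+\varepsilon/2)T$ and $kg\le11kD/3\le22\varepsilon T/3$. Hence $\mathbb EZ\le(1+8\varepsilon)T$.

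If the prediction is correct, the second facility misses the nominee with probability at most $Z/(Kg)$. The cost is then at most $Z\le F+kg$, and otherwise it is at most $F$. Thus
$$\mathbb E\,\mathrm{SC}\le\mathbb EF+\frac kK\,\mathbb EZ\le\Big(1+\frac\varepsilon2\Big)T+\frac\varepsilon2T=(1+\varepsilon)T.$$
The load is $K\ge10k$, so (5) gives $R\le137+16/\varepsilon\le136+20/\varepsilon$. □

*Proof of Theorem 2.* Take $t=\frac12$, $g=D$, $K=1$, and $\theta_\ell=|\hat x_\ell-a|$. The rule is strategyproof, and it returns the optimal pair $\{a,b\}$ when the prediction is correct.

By (4), the $r$-th farthest predicted location on either side of $a$ is within $kD/r$ of $a$. Hence $Z\le2kDH_n$ and $L\le4Z/D\le4nH_n$. Since $c_i+c_j\le\mathrm{OPT}(x)$ and $H_n\ge5/4$, Lemma 3 gives $R\le9+\max\{5n+L,2L\}\le9+8nH_n$. □

### 3.3 LOWER BOUND

The matching bound is due to Anonymous (2026, Theorem 5 and inequality (B.19)), who adapt a construction of Ma & Peng (2026). They prove that, for integers $2\le k<m$, every randomized strategyproof mechanism on $2m+k$ agents satisfies
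$$C\ge1+\frac{k-1}{2(m-k)}\Big(1-\frac{Rk}m\Big).\tag{6}$$
We only need to choose its parameters for a given $n$.

*Proof of Corollary 1.* The upper bounds are Theorems 1 and 2. Let $k$ be the least integer with $k\ge2+2\varepsilon n$ and $k\equiv n\pmod2$. Then $k<4+2\varepsilon n$, so it suffices to show $R\ge n/(6k)$. This is trivial if $k\ge n/3$. Otherwise $m=(n-k)/2>n/3>k$, and (6) with $C=1+\varepsilon$ gives
$$R\ge\frac mk\Big(1-\frac{2\varepsilon(m-k)}{k-1}\Big)\ge\frac m{2k}\ge\frac n{6k}.\qquad\square$$

## 4 A QUADRATIC LOWER BOUND FOR MECHANISMS THAT SELECT REPORTS

**Definition 4 (Anchored Report Selection).** An *anchored report-selection mechanism* draws an anchor using only the prediction. Conditional on the anchor, it runs a strategyproof rule that opens one facility at the anchor's report. The other facility is at a different reported location whenever one exists.

This class contains the Proportional mechanism. It also contains every Prediction-Guided Sampling mechanism of Anonymous (2026, Definition 5), the family behind the two bounds quoted in Section 1.

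**Theorem 3.** *Let $0<\varepsilon\le1/8$ and $m=\lfloor1/(8\varepsilon)\rfloor$. On $4m+2$ agents, every anchored report-selection mechanism with consistency $1+\varepsilon$ has robustness at least $m^2/64$.*

*Proof.* We use the observation of Lu et al. (2010) that colocated agents cannot lower their common expected cost by a joint deviation. It follows by changing their reports one at a time.

Fix the prediction $\hat x=((-1)^m,0,1^m,4^m,5,6^m)$. On this profile, $\{0,5\}$ costs $4m$ and every other pair of reports costs at least $4m+1$. A pair within $\{-1,0,1\}$ or within $\{4,5,6\}$ costs at least $8m$.

Let $e_i\ge0$ be the expected cost above $4m$, conditional on anchor $i$. Consistency gives $\mathbb Ee_i\le4m\varepsilon\le\frac12$, so $e_i<1$ with probability at least $\frac12$. Only the agents at $0$ and $5$ can have $e_i<1$. By symmetry, assume that the agent at $0$ does and is the anchor with probability at least $\frac14$. Condition on this anchor.

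Let $p(r)$ be the probability of a facility at $-r$ when the $m$ leftmost agents all report $-r$. Since $e_i<1$, we have $p(1)\le1/(4m)$. For $1<\kappa<2$, agents at $-r$ cannot gain by reporting $-\kappa r$, so $(2-\kappa)p(\kappa r)\le p(r)$. Iterate this $q$ times with $\kappa=(2m)^{1/q}$ and let $q\to\infty$. We obtain $p(2m)\le2m\,p(1)\le\frac12$.

With the left group at $-2m$, the second facility thus lies in $\{1,4,5,6\}$ with probability at least $\frac12$. Each of these points saves at least $1$ for an agent at $4$, so her expected cost is at most $7/2$.

Now move all agents with positive locations to $4$, obtaining $((-2m)^m,0,4^{3m+1})$. They could jointly submit their previous reports, so their expected cost is still at most $7/2$. The second facility is therefore at $4$ with probability at least $\frac18$, and in that event the social cost is $2m^2$. The optimum is at most $4$. Removing the conditioning gives $R\ge\frac14\cdot\frac18\cdot\frac{2m^2}4=\frac{m^2}{64}$. □

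## 5 CONCLUSION

With a predicted profile, the optimal population-independent robustness at consistency $1+\varepsilon$ is $\Theta(1/\varepsilon)$. For anchored report selection it is $\Theta(1/\varepsilon^2)$.

Several questions remain. The coefficient of $1/\varepsilon$ is only known to lie between $1/8$ and $20$, and a factor $\log n$ separates the bounds at perfect consistency. Our consistency analysis assumes an exact prediction, and it would be useful to quantify the effect of small errors. Finally, our thresholds rely on individual predicted locations, so the trade-off for a predicted facility pair stays open.

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 3 specifies every parameter of the mechanisms. The only results used without proof are the guarantees of the Proportional mechanism and inequality (6).

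## A RESERVE SAMPLING: ADDITIONAL PROOFS AND DETAILS

If $\theta=0$, then $W_\theta(v,y)=|v|\delta_v$, so Lemma 1 follows from (U1) and Lemma 2 is trivial. In Sections A.1 and A.2 we assume $\theta>0$ and drop it from subscripts.

### A.1 ORDINARY AGENTS

*Proof of Lemma 1.* The agent affects neither $\rho(y)$ nor the term $2\theta\delta_y$. It suffices to treat $P$ and $E$ separately.

**Step 1: The Passive Measure.** We have $d_s(P(s))=0$, so we need only $w(|z|)u_s(z)\le w(|s|)|s|$. For $|z|\le|s|$, this holds because $w$ is nondecreasing. For $|z|>|s|$, it follows from (U1) because $w(r)/r$ is nonincreasing.

**Step 2: Far Locations and Reports.** Fix $y>0$. If $|s|\ge2\theta$, then $E(s,y)$ has cost zero and saving $s^2$. Any other report gives either a measure of mass $2\theta\le|s|$ or the measure $|z|\delta_z$. In both cases the saving is at most $s^2$.

Now let $|s|<2\theta$. By (U1) and (D2), a report with $|z|>2\theta$ is dominated by the report $\pm2\theta$ of the same sign. The left and right formulas remain valid at $-2\theta$ and $2\theta$. We may therefore assume $|z|\le2\theta$. All measures $E(z,y)$ then have mass $2\theta$, and it suffices to show that $z=s$ maximizes the saving.

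**Step 3: The Remaining Reports.** If $s<0$, only left reports can give a saving, namely $2\theta u_s(-2\theta)$. This is zero when $s\ge-\theta$, and it is the truthful saving when $s<-\theta$.

Let $s>0$, so that left reports give no saving. There are four cases.

- *$y\ge\theta$ and $s\le\theta$.* The truthful atom is at $y\ge s$. A right report puts it at or beyond $y$, or else at $2\theta$, where the saving is zero.
- *$y\ge\theta$ and $s>\theta$.* Every attainable positive atom lies in $[\min\{y,2\theta\},\infty)$. The truthful atom $\mathrm{med}(s,y,2\theta)$ is the point of this ray closest to $s$.
- *$y<\theta$ and $s\le\theta$.* A right report saves $2yu_s(z)\le2yu_s(\theta)$. By (U2), this is at most the truthful saving $2\theta u_s(y)$.
- *$y<\theta$ and $s>\theta$.* A right report saves $2yu_s(z)+2(\theta-y)u_s(2\theta)$. This is largest at $z=s$, where it is at least $2ys$. A quiet report saves only $2\theta y$. □

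### A.2 THE NOMINEE

*Proof of Lemma 2.* Fix $v$ and abbreviate the measures as $P,E(y),A(y),W(y)$. In the left and right cases, $P=4\theta\delta_v$.

**Step 1: A Nominee at $s<0$.** Here $W(s)=P$. By (1) and (D2), it suffices to show $u_s(A(z))\le u_s(P)$ for $z>0$. Only negative atoms matter, so the quiet and right cases are immediate. The far case follows from $|v|\le w(|v|)$. In the left case, (U2) gives $2\theta u_s(-2\theta)\le4\theta u_s(v)$.

For the rest of the proof, let $s>0$.

**Step 2: $A(s)\succeq_sA(z)$ for $z>0$.** The masses are equal, so we need
$$d_s(E(s))\le d_s(E(z))+2\theta\min\{s,|s-z|\}.\tag{7}$$
In the left and far cases, $E$ is constant. In the quiet case, the left side is zero.

In the right case, the function $y\mapsto d_s(E(y))$ is continuous with values in $[0,2\theta s]$. For $y\le\theta$, its slope has absolute value $2|d_s(v)-d_s(2\theta)|\le2\theta$. For $y\ge\theta$, it equals $2\theta d_s(\mathrm{med}(v,y,2\theta))$. It is therefore $2\theta$-Lipschitz, and (7) follows.

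**Step 3: $A(s)\succeq_sP$.** By (1) and (D1), we need $d_s(E(s))\le d_s(P)$. This is immediate in the quiet and far cases. In the left case it reads $2\theta s\le4\theta s$.

In the right case with $s\ge\theta$, the atom of $E(s)$ lies between $v$ and $s$, so $d_s(E(s))\le2\theta d_s(v)$. In the right case with $s<\theta$, we have $s(\theta-s)\le\theta\min\{s,\theta-s\}\le\theta d_s(v)$. Hence
$$d_s(E(s))=2s\,d_s(v)+2(\theta-s)s\le4\theta d_s(v).$$

**Step 4: Reports $z<s$.** Since $\rho(z)\le\rho(s)$, Steps 3 and 2 give
$$W(s)\succeq_s(1-\rho(z))P+\rho(z)A(s)\succeq_sW(z).$$

**Step 5: Reports $z>s$.** By (1), $\|W(s)\|\le\|W(z)\|$. Put $\Delta(y)=u_s(A(y))-u_s(P)$. By (D2), it suffices to prove $\rho(z)\Delta(z)\le\rho(s)\Delta(s)$.

We claim that $y\Delta(y)$ is nonincreasing on $[s,\infty)$. In the quiet case, $y\Delta(y)=4\theta yu_s(y)-yu_s(P)$, and (U1) applies. In the other cases, write
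$$y\Delta(y)=2\theta yu_s(y)-\psi(y),\qquad\psi(y)=y\,[u_s(P)-u_s(E(y))].$$
By (U1), it is enough that $\psi$ is nondecreasing. In the left and far cases, the bracket is a nonnegative constant. In the right case, $\psi$ is continuous and has at most two pieces.

- For $s\le y\le\theta$, we have $u_s(2\theta)=0$. Thus $\psi(y)=y(4\theta-2y)u_s(v)$, which is nondecreasing on this interval.
- For $y\ge\max\{s,\theta\}$, put $\mu=\mathrm{med}(v,y,2\theta)\in[v,2v]$. Then $\psi(y)=2\theta y[2u_s(v)-u_s(\mu)]$. The bracket is nonnegative by (U2). It is nondecreasing because $\mu$ moves only while $\mu=y\ge s$, where $u_s$ is nonincreasing.

This proves the claim. Finally, $\Delta(s)\ge0$ by Step 3, and $\rho(y)/y$ is nonincreasing for $y>0$. Therefore
$$\rho(z)\Delta(z)\le\frac{\rho(z)}z\,s\Delta(s)\le\rho(s)\Delta(s).\qquad\square$$

### A.3 CENTRAL WINDOWS

We use the gap-by-gap accounting of Anonymous (2026), combined with the tail bound (4).

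*Proof of Lemma 4.* Consider one predicted cluster, of size $N$. Let $q(t)$ be the predicted location of its $t$-quantile agent, and let $\Phi(p)$ be the cluster's total distance to $p$. Put $l=q(\frac{1-\gamma}2)$ and $r=q(\frac{1+\gamma}2)$.

For a point $p$ that is not a predicted location, let $\sigma$ be the fraction of the cluster to its left, and put $\zeta=|2\sigma-1|$. Then $|\Phi'(p)|=N\zeta$. The point $p$ lies between $q(\frac12)$ and $q(t)$ with probability $(\gamma-\zeta)_+/(2\gamma)$, and it can do so only if $\zeta\le\gamma$. Integrating over $p$ and using $\zeta(\gamma-\zeta)\le\gamma^2/4$ gives
$$\mathbb E\,\Phi(q(t))-\Phi(q(\tfrac12))\le\frac\gamma8N(r-l),\qquad\Phi(q(t))-\Phi(q(\tfrac12))\le\gamma N\,|q(t)-q(\tfrac12)|.\tag{8}$$

At least $(1-\gamma)N/2$ members lie at or to the left of $l$, and at least as many lie at or to the right of $r$. Hence $\frac{1-\gamma}2N(r-l)\le\Phi(q(\frac12))$.

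Write $[l_0,r_0]$ and $[l_1,r_1]$ for the windows of $G_0$ and $G_1$. The same counts and (4) give
$$m(a-l_0),\quad m(r_0-a),\quad k(r_1-a)\ \le\ \frac{2kD}{1-\gamma}.\tag{9}$$
Since $l_1\ge a$, we conclude that
$$m(r_0-l_0)+k(r_1-l_1)\le\frac2{1-\gamma}\min\{T,3kD\}.$$
The first inequality of (8) now yields the bound on $\mathbb EF$. By the second inequality and (9), each cluster adds at most $2\beta kD$ to $T$ in any draw, so $F\le T+4\beta kD$.

If $t\le\frac12$, then $l_0\le\hat x_i\le a$ and $\frac{a+b}2\le\hat x_j\le b$. If $t\ge\frac12$, then $a\le\hat x_i\le\frac{a+b}2$ and $b\le\hat x_j\le r_1$. In both cases $g\ge D/2$, and (9) with $k\le m$ gives $g\le D+2D/(1-\gamma)$. □
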